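\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[scale={0.74,0.78}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\x}{{\bf x}}
\newcommand{\B}{\mathbb B^d}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Critical Smoothness for Approximating and Learning\\ Radial Functions by ReLU Tree Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui, Lin and Zhou showed that sigmoidal tree nets with $n$ parameters approximate radial functions of any smoothness $r$ at the rate $n^{-r}$, and asked for a ReLU analogue. We show that in their architecture the analogue holds up to a critical smoothness $r^*$ and fails beyond it, whatever the depth and the weights. The approximation exponent is exactly $\min\{r,r^*\}$, where $r^*$ does not depend on the dimension and
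$$
3.169\ldots=\log_29\ \le\ r^*\ \le\ 2\log_2(1+\sqrt5)=3.388\ldots.
$$
In particular, the rate $n^{-r}$ is attained for $r=1,2,3$ and for no larger integer. With bounded depth the critical value drops to $2$. Empirical risk minimization over ReLU tree nets is near-optimal for $r<r^*$, and is suboptimal by a power of the sample size, for every size of the net, when $r>2\log_2(1+\sqrt5)$.

\medskip
{\bf Keywords:} Deep nets, tree structure, ReLU, radial functions, saturation, learning theory
\end{abstract}

\section{Introduction}

One explanation for the success of deep learning is that depth lets a network exploit structure in the target function. Rotation-invariance is a basic test of this explanation, since a radial function $f(\x)=g(|\x|^2)$ has $d$ variables but is described by a single univariate profile. Chui, Lin and Zhou \cite{CLZ} proved that if $g$ has smoothness $r$, then deep nets with a tree structure, a smooth sigmoidal activation and $n$ parameters approximate $f$ at the univariate rate $n^{-r}$. Their nets do not saturate: four hidden layers serve for every $r>0$. After their Theorem 2 they raise the problem of obtaining a similar result for the ReLU, $\sigma(t)=\max\{t,0\}$.

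If a neuron may feed several others, this problem is well understood. ReLU nets then compute $t^2$ to accuracy $\varepsilon$ with $\mathcal O(\log(1/\varepsilon))$ parameters \cite{Yarotsky}, and reach any prescribed algebraic order at a fixed depth \cite{PV}. Rates for radial and more general composite functions can be found in \cite{McCane,SH,Han,Mao}. In a tree, however, a value that is needed twice must be computed twice. This affects both parts of the usual construction. The sawtooth functions behind fast squaring use each intermediate result more than once, and a spline with $N$ knots applied to $|\x|^2$ uses $|\x|^2$ about $N$ times. We know of no earlier work that decides whether these obstacles can be overcome.

We show that the second obstacle can be removed at the price of a constant factor, whereas the first cannot be removed. A ReLU tree net of size $n$ and arbitrary depth has $\mathcal O(n^{1.695})$ linear pieces on a segment, and therefore saturates. On the other hand, the class of radial functions of smoothness $r$ is approximated at the rate $n^{-r}$ as soon as the single function $t^2$ is approximated with a larger exponent, and we approximate $t^2$ with exponent $\log_29$. These facts identify a critical smoothness and confine it to an interval of length less than $0.22$. We do not determine its exact value.

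Section \ref{S:main} states the results, including their consequences for learning. Section \ref{S:tools} contains the constructions. The theorems are proved in Section \ref{S:proofs}, except for the bound on the number of linear pieces, which is the subject of Section \ref{S:pieces}.

\section{Main Results}\label{S:main}

Let $\B$ be the closed Euclidean unit ball of $\mathbb R^d$, and write $\x=(x^{(1)},\dots,x^{(d)})$. Throughout,
$$
\varphi:=\frac{1+\sqrt5}2,\qquad \gamma:=\log_2(2\varphi)=1.694\ldots.
$$

\subsection{ReLU nets with tree structure}

We use the architecture of \cite[Definition 1]{CLZ}, with all activation functions equal to $\sigma$.

\begin{definition}\label{D:net}
Let $N_0=d$ and $N_1,\dots,N_L\in\mathbb N$. Nets of level $0$ and of level $k\in\{1,\dots,L\}$ are the functions
$$
H_0(\x)=\sum_{j=1}^{d}a_j\sigma(w_jx^{(j)}+b_j),\qquad
H_k(\x)=\sum_{j=1}^{N_k}a_j\sigma(H_{k-1,j}(\x)+b_j),
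$$
where the $H_{k-1,j}$ are nets of level $k-1$, each with its own real parameters. A net of level $L$ is a tree net with $L$ layers. It has
$$
\mathcal A_L=2\sum_{k=0}^LN_k\cdots N_L+N_0\cdots N_L
$$
parameters. We denote by $\mathcal H_{n,L}$ the set of tree nets with at most $n$ parameters and at most $L$ layers, and put $\mathcal H_n:=\bigcup_L\mathcal H_{n,L}$.
\end{definition}

We always assume $n\ge 6d+16$. In \cite{CLZ} the parameters are bounded in order to control capacity. No bound is imposed here, in either the lower or the upper estimates. For ReLU trees, capacity is controlled by $n$ alone (Lemma \ref{L:pdim}).

\begin{definition}
Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$. The class $\mathcal F_r$ consists of the functions $f(\x)=g(|\x|^2)$ on $\B$ for which
$$
|g^{(p)}(t)|\le1\quad(0\le p\le s),\qquad |g^{(s)}(t)-g^{(s)}(t')|\le|t-t'|^v,\qquad t,t'\in[0,1].
$$
We write $\dist(\mathcal F_r,V):=\sup_{f\in\mathcal F_r}\inf_{H\in V}\|f-H\|_{L_\infty(\B)}$.
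\end{definition}

This is the class $Lip^{(\diamond,r,1)}$ of \cite{CLZ}, with the lower derivatives normalized as well. Without that normalization it would contain all multiples of $|\x|^2$ when $r>1$, and the distance would be infinite. Note that $\mathcal F_r\subset\mathcal F_{r'}$ for $r'<r$, and that $|\x|^2\in\mathcal F_r$ for every $r$.

\subsection{Lower bounds at arbitrary depth}

\begin{theorem}\label{T:lower}
\begin{itemize}
\item[(i)] Every $H\in\mathcal H_{n,L}$ has at most $3\min\{n^\gamma,2^{L+1}n\}$ linear pieces on each segment in $\B$.
\item[(ii)] If $f\in C^2(\B)$ is not affine, there is $c_f>0$ such that, for all $n$, $L$ and $H\in\mathcal H_{n,L}$,
\begin{equation}\label{E:sat}
\|f-H\|_{L_1(\B)}\ge c_f\max\{n^{-2\gamma},\,4^{-L}n^{-2}\}.
\end{equation}
\item[(iii)] For every $r>0$ there is $C_1^*>0$, depending only on $r$ and $d$, such that
$$
\dist(\mathcal F_r,\mathcal H_n)\ge C_1^*(n\log^2n)^{-r}.
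$$
\end{itemize}
\end{theorem}

The term $2^{L+1}n$ reflects the familiar fact that a ReLU layer at most doubles the number of pieces \cite{Telgarsky}, and the passage from pieces to errors follows \cite{Yarotsky,PV}. Those bounds lose their force as the depth grows. The new part of Theorem \ref{T:lower} is the term $n^\gamma$, which does not involve the depth. By (\ref{E:sat}), no non-constant radial function of class $C^2$, not even $|\x|^2$ or a Gaussian, is approximated faster than $n^{-3.389}$.

\subsection{Near-optimal rates and the critical smoothness}

The \emph{exponent} of a bounded sequence $u_n\ge0$ is $\sup\{\alpha:u_n=\mathcal O(n^{-\alpha})\}$. Using univariate nets ($d=1$), define
$$
e_n:=\inf_{H\in\mathcal H_n}\max_{0\le t\le1}|t^2-H(t)|,\qquad r^*:=\mbox{the exponent of }(e_n).
$$
This one number governs all the classes $\mathcal F_r$ in all dimensions.

\begin{theorem}\label{T:upper}
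We have $\log_29\le r^*\le2\gamma$. If $0<r<r^*$ and $L\ge2\log_2n+2$, then
\begin{equation}\label{E:rate}
C_1^*(n\log^2n)^{-r}\le\dist(\mathcal F_r,\mathcal H_{n,L})\le C_2^*n^{-r},
\end{equation}
where $C_2^*$ depends only on $r$ and $d$. For every $r>0$, the exponent of $\dist(\mathcal F_r,\mathcal H_n)$ equals $\min\{r,r^*\}$.
\end{theorem}

Thus the rate of \cite[Theorem 2]{CLZ} carries over to the ReLU, with no logarithmic loss, for $r<3.169$. It does not carry over for $r>3.389$. The upper bound is not obtained by composition, even for $r=1$. Substituting an approximation of $|\x|^2$ of accuracy $1/N$ into a spline with $N$ knots gives, by (\ref{E:sat}), a tree of size at least of order $N^{1+1/(2\gamma)}$.

For $r>2$ the logarithmic depth in (\ref{E:rate}) is necessary, since (\ref{E:sat}) forces $L\ge\frac{r-2}2\log_2n-\mathcal O(1)$. For nets of bounded depth the critical value is exactly $2$, in the following sense.

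\begin{theorem}\label{T:fixed}
There is $C_3^*$, depending only on $d$, such that for every $r>0$ and every fixed $L\ge1$, the exponent of $\dist(\mathcal F_r,\mathcal H_{n,L})$ lies between $\min\{r,2\}-C_3^*/L$ and $\min\{r,2\}$.
\end{theorem}

\subsection{Learning rates for empirical risk minimization}

Let $D=\{(\x_i,y_i)\}_{i=1}^m$, $m\ge2$, be an independent sample from a distribution $\rho$ on $\B\times[-1,1]$ with regression function $f_\rho$. Put $\mathcal E(f):=\int(f(\x)-y)^2d\rho$, and let
$$
f_{D,n}\in\arg\min_{H\in\mathcal H_n}\frac1m\sum_{i=1}^m(H(\x_i)-y_i)^2
$$
be any measurable choice of minimizer. With $\pi$ denoting truncation to $[-1,1]$, the worst-case risk is
$$
R_r(m,n):=\sup_{\rho:\,f_\rho\in\mathcal F_r}E\{\mathcal E(\pi f_{D,n})-\mathcal E(f_\rho)\}.
$$

\begin{theorem}\label{T:learn}
If $0<r<r^*$ and $n=(6d+16)\lceil m^{1/(2r+1)}\rceil$, then
\begin{equation}\label{E:learn1}
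R_r(m,n)\le C_4^*m^{-\frac{2r}{2r+1}}\log^3m.
\end{equation}
For all $r>0$ and all $n$,
\begin{equation}\label{E:learn2}
R_r(m,n)\ge C_5^*m^{-\frac{4\gamma}{4\gamma+1}}.
\end{equation}
The positive constants $C_4^*,C_5^*$ depend only on $r$ and $d$.
\end{theorem}

The minimax rate is $m^{-2r/(2r+1)}$, and sigmoidal tree nets attain it up to a logarithm for all $r$ \cite[Theorem 3]{CLZ}. For $r>2\gamma$, (\ref{E:learn2}) shows that changing the activation to the ReLU costs a power of $m$.

\section{Approximation by Tree Nets below Saturation}\label{S:tools}

The construction rests on an imbalance between two costs. A table with $M$ entries needs about $M$ leaves, but $|\x|^2$ can be located to accuracy $1/M$ with only about $M^\beta$ leaves, where $\beta<1$. We therefore read a table from the finest digits of $|\x|^2$ to the coarsest. The expensive digits are then computed only a few times, near the root, and the digits that must be recomputed often are cheap. In this section $C$ denotes constants that depend only on $d$ and may change from line to line.

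\subsection{Clipping trees and their cost}

For $p\le q$, call $[u]_p^q:=\min\{\max\{u,p\},q\}$ a \emph{clip} of $u$. Fix integers $\mu_1,\mu_2,\ldots\ge2$, and put $n_0:=1$ and $n_k:=\mu_1\cdots\mu_k$. On the domain $\B$, or on $[0,1]$, let $\mathcal T_0$ be the set of clips of affine functions, and let $\mathcal T_k$ be the set of clips of sums of $\mu_k$ members of $\mathcal T_{k-1}$. A member of $\mathcal T_k$ is a \emph{clipping tree} of shape $(\mu_1,\dots,\mu_k)$ with $n_k$ leaves.

A clip of a clip is a clip, and $a[u]_p^q+c$ is a clip of $au+c$. On a bounded set, both $\sigma$ and the identity are clips. Hence $\mathcal T_k$ is closed under $F\mapsto aF+c$, under clips and under $\sigma$, and $\mathcal T_{k-1}\subset\mathcal T_k$.

\begin{lemma}\label{L:equiv}
Every $H\in\mathcal H_{n,L}$ is a clipping tree with at most $n$ leaves whose shape has length at most $L+1$. Conversely, $\mathcal T_k\subset\mathcal H_{(6d+16)n_k,\,2k+2}$.
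\end{lemma}

{\bf Proof.} By the closure properties above, a net with widths $N_0,\dots,N_L$ is a clipping tree whose shape is $(N_0,\dots,N_L)$ with the entries equal to $1$ deleted. It has $N_0\cdots N_L\le\mathcal A_L$ leaves.

Conversely, an affine function is a net of level $0$ plus a constant, because $\sigma(x^{(j)}+1)=x^{(j)}+1$. Also
$$
[u]_p^q=q-\sigma(-\sigma(u-p)+q-p).
$$
Absorbing constants into biases, we realize a member of $\mathcal T_k$ with $(N_1,\dots,N_L)=(1,\mu_1,\dots,1,\mu_k,1,2)$, where the second branch of the last layer supplies the final constant. Then $N_0\cdots N_L=2dn_k$ and $\sum_{j\ge1}N_j\cdots N_L\le8n_k$, so $\mathcal A_L\le(6d+16)n_k$. $\Box$

\medskip
For the rest of this section assume that $2\le\mu_k\le Q$ for all $k$. Let $X$ be a subset of the domain. For $F:X\to\mathbb R$, let $\cost(F)$ be the least value of $\sum_jn_{k_j}$ over all representations of $F$ on $X$ as a nonempty finite sum $\sum_jG_j$ with $G_j\in\mathcal T_{k_j}$. Cost is subadditive, and $\cost(aF+c)\le\cost(F)$. A function is \emph{Boolean} if its values on $X$ lie in $\{0,1\}$.

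\begin{lemma}\label{L:cost}
Let $F$ have finite cost.
\begin{itemize}
\item[(a)] If $\cost(F)\le n_k$, then $F$ agrees on $X$ with a member of $\mathcal T_k$, so every clip of $F$ has cost at most $n_k$. In particular, every clip of $F$ has cost at most $Q\cost(F)$.
\item[(b)] If $\chi$ is Boolean, then $\cost(\chi F)\le2Q(\cost(\chi)+\cost(F))$.
\end{itemize}
\end{lemma}

{\bf Proof.} (a) This is the packing argument behind Kraft's inequality. Use induction on $k$. A representation with one term needs no argument. Otherwise all $k_j<k$. List the terms by decreasing size $n_{k_j}$. Each size divides the preceding ones and $n_{k-1}$. So the list splits into at most $\mu_k$ consecutive groups, each of total size at most $n_{k-1}$. By induction, each group sums to a member of $\mathcal T_{k-1}$. For the last assertion, take the least $k$ with $n_k\ge\cost(F)$.

(b) If $|F|\le R$, then $\chi F=\sigma(F+R(2\chi-1))-R\chi$. $\Box$

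\subsection{Zigzags, the square function and digits}

Put $b_k:=2\mu_k-1$, $B_0:=1$, $B_k:=b_1\cdots b_k$, and
$$
Z_k(y):=\dist(B_ky,2\mathbb Z),\qquad 0\le y\le1.
$$
Then $Z_0(y)=y$ and
$$
Z_k=\dist(b_kZ_{k-1},2\mathbb Z)=b_kZ_{k-1}-2\sum_{i=1}^{\mu_k-1}[b_kZ_{k-1}-2i+1]_0^1 .
$$
Hence $Z_k\in\mathcal T_k$. In particular, two copies of a zigzag suffice to triple its frequency. This leads to a ternary version of Yarotsky's series for the square \cite{Yarotsky}.

\begin{proposition}\label{P:square}
If all $\mu_i=2$, then for every $k\ge1$ there is $\psi\in\mathcal T_{k+1}$ with $|t^2-\psi(t)|\le9^{-k}$ on $[0,1]$.
\end{proposition}

{\bf Proof.} Let $h(u)=u(1-u)$. The function $\ell(u):=h(u)-h(Z_1(u))/9$ is linear on each third of $[0,1]$, with values $0,\frac29,\frac29,0$ at the nodes. So $\ell(u)=\frac23\big([u]_0^{1/3}-[u]_{2/3}^1\big)+\frac49$. Iteration gives
$$
t^2=\Big(t-\sum_{j=0}^{k-1}9^{-j}\ell(Z_j(t))\Big)-9^{-k}h(Z_k(t)).
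$$
The bracket has cost at most $1+\sum_{j<k}2^{j+1}<2^{k+1}$ on $[0,1]$, and Lemma \ref{L:cost} applies. $\Box$

\medskip
Digits are discontinuous, so we compute them away from a grid. Fix $\kappa\ge1$ and put $\delta:=1/((2d+1)B_\kappa)$. Let $\{u\}=u-\lfloor u\rfloor$. For $\omega\in\{0,\delta,\dots,2d\delta\}$, set
$$
y_\ell:=\frac{x^{(\ell)}+1}4+\omega,\qquad
X_\omega:=\Big\{\x\in\B:\ \{B_\kappa y_\ell\}<\frac{2d}{2d+1}\mbox{ for }\ell=1,\dots,d\Big\}.
$$
For a given $\x$, each coordinate excludes exactly one value of $\omega$. Therefore
\begin{equation}\label{E:cover}
\mbox{every $\x\in\B$ lies in at least $d+1$ of the $2d+1$ sets $X_\omega$.}
\end{equation}
Until the last step of this section, $\omega$ is fixed and costs refer to $X=X_\omega$. For $1\le k\le\kappa$, let $\x^{[k]}$ be the vector with coordinates $4(\lfloor B_ky_\ell\rfloor/B_k-\omega)-1$. Each coordinate of $\x-\x^{[k]}$ lies in $[0,4/B_k)$, and so
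\begin{equation}\label{E:trunc}
\big||\x|^2-|\x^{[k]}|^2\big|\le16d/B_k.
\end{equation}

Call a function on $X$ \emph{$k$-simple of order $a$} if it is a linear combination of at most $(Qk)^a$ Boolean functions, each of cost at most $(Qk)^an_k$. We omit the order when it is bounded in terms of $d$. Thus a $k$-simple function has cost at most $(Qk)^Cn_k$.

\begin{lemma}\label{L:simple}
For $1\le k\le\kappa$, the coordinates of $\x^{[k]}$ are $k$-simple. If $F$ and $G$ are $k$-simple of order $a$, then $F+G$, $FG$ and $\lfloor F\rfloor$ are $k$-simple of order $2a+2$.
\end{lemma}

{\bf Proof.} Let $y=y_\ell$ and $0\le i\le k$. On $X$, the points $y$ and $y+\delta$ lie in $[0,1)$ and in the same cell of the grid $B_i^{-1}\mathbb Z$. So the parity of $\lfloor B_iy\rfloor$ is
$$
\chi_i=\frac12\Big(1-\frac{Z_i(y+\delta)-Z_i(y)}{B_i\delta}\Big).
$$
By Lemma \ref{L:cost}, $\{B_iy\}=Z_i(y)+\chi_i(1-2Z_i(y))$ has cost at most $7Qn_i$. For $i\ge1$, the digit $q_i=b_i\{B_{i-1}y\}-\{B_iy\}$ lies in $\{0,\dots,b_i-1\}$. It is the sum of the Boolean functions $[q_i-p+1]_0^1$, $1\le p<b_i$, each of cost at most $14Q^2n_i$. Since $\lfloor B_ky\rfloor/B_k=\sum_{i=1}^kq_i/B_i$, the first assertion follows.

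The assertion about sums is clear. For products, use $\chi\chi'=\sigma(\chi+\chi'-1)$ for Boolean $\chi,\chi'$. Finally, let $F=\sum_{\nu=1}^Ac_\nu\chi_\nu$ with Boolean $\chi_\nu$, and put $u:=\sum_\nu\{c_\nu\}\chi_\nu\in[0,A)$. As $u$ takes finitely many values, for large $R$ the clip $[1+R(u-p)]_0^1$ is the indicator of $u\ge p$. Hence
$$
\lfloor F\rfloor=\sum_{\nu=1}^A\lfloor c_\nu\rfloor\chi_\nu+\sum_{p=1}^{A}[1+R(u-p)]_0^1,
$$
and each new Boolean function has cost at most $Q(Qk)^{2a}n_k$. $\Box$

\medskip
In particular, if $I$ is integer-valued and $k$-simple, then for any integers $j$ and $K\ge1$ the indicator
\begin{equation}\label{E:mod}
{\bf 1}[I\equiv j\bmod K]=\Big\lfloor\frac{I-j}K\Big\rfloor-\Big\lfloor\frac{I-j-1}K\Big\rfloor
\end{equation}
is $k$-simple, with an order that does not depend on $j$ or $K$.

\subsection{Radial tables of linear cost}

Let $h>0$, $a\in\mathbb R$, and $c_i\in\{0,1\}$ for $i\in\mathbb Z$. A \emph{table} with step $h$, offset $a$ and entries $c_i$ is any Boolean function $F$ on $X$ such that
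$$
F(\x)=c_i\qquad\mbox{whenever}\quad\big||\x|^2-a-ih\big|\le h/4 .
$$
For $M\in\mathbb N$, let $\Lambda(M)$ be the supremum, over all $h\ge3/M$, $a$ and $(c_i)$, of the least cost of such a table. The function $\Lambda$ is nondecreasing. We have $\Lambda(1)=1$, since for $h\ge3$ at most one entry is relevant.

\begin{proposition}\label{P:table}
Let $N\ge2$ and $B_\kappa\ge64dN$. Then
$$
\Lambda(M)\le8Q^{k_0}M,\qquad 1\le M\le N,
$$
where $k_0$ depends only on $d$ and $Q$. If all $\mu_i$ equal $Q$ and $Q\ge\log_2(4N)$, then $k_0$ can be taken to depend only on $d$.
\end{proposition}

{\bf Proof.} {\it Step 1: A recursion.} Let $K,M\in\mathbb N$ with $KM\le2N$, and let $h\ge3/(KM)$, $a$ and $(c_i)$ be given. Let $k\le\kappa$ be least with $B_k\ge32dKM$, and put
$$
I(\x):=\Big\lfloor\frac{|\x^{[k]}|^2-a}h+\frac12\Big\rfloor,\qquad\chi_j:={\bf 1}[I\equiv j\bmod K].
$$
The error in (\ref{E:trunc}) is at most $h/6$, so $I(\x)=i$ whenever $||\x|^2-a-ih|\le h/4$. Let $F_j$ be a table with step $Kh$, offset $a+jh$ and entries $(c_{j+Ki})_i$, of cost at most $\Lambda(M)$. The $\chi_j$ sum to one, so
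$$
F:=\sum_{j=0}^{K-1}\sigma(F_j+\chi_j-1)
$$
is a table for the given data.

Let $\beta:=\max_{2\le\mu\le Q}\log\mu/\log(2\mu-1)<1$. Then $n_k\le B_k^\beta\le(64dQKM)^\beta$ and $k\le1+\log_3(32dKM)$. By Lemma \ref{L:simple} and (\ref{E:mod}), $\chi_j$ is $k$-simple. Thus $\cost(\chi_j)\le\Gamma(KM)$, where
$$
\Gamma(u):=(Q\log_2(2u))^{C_0}u^\beta
$$
and $C_0$ is an integer depending only on $d$. Lemma \ref{L:cost}(a) now gives, for every $l$,
\begin{equation}\label{E:rec}
\Lambda(M)+\Gamma(KM)\le n_l\quad\Longrightarrow\quad\Lambda(KM)\le Kn_l .
\end{equation}

{\it Step 2: Iteration.} To avoid losing a constant factor at each use of (\ref{E:rec}), we leave one subtree vacant for the next indicator. Let $w_{-1}<w_0<w_1<\cdots$ be a subsequence of $(n_l)$. Put
$$
K_\nu:=w_\nu/w_{\nu-1}-1,\qquad M_0:=1,\qquad M_\nu:=K_1\cdots K_\nu .
$$
Suppose that $M_\nu\to\infty$ and
\begin{equation}\label{E:room}
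\Gamma(\min\{M_{\nu+1},2N\})\le w_{\nu-1},\qquad\nu\ge0 .
\end{equation}
The inequality $\Lambda(M_\nu)\le w_\nu-w_{\nu-1}$ holds for $\nu=0$. If it holds for $\nu$, then (\ref{E:rec}) yields
$$
\Lambda(KM_\nu)\le Kw_\nu\qquad\mbox{whenever } K\le K_{\nu+1}\mbox{ and }KM_\nu\le2N .
$$
Taking $K=K_{\nu+1}$ gives the inequality for $\nu+1$, provided $M_{\nu+1}\le2N$. Given $M\le N$, choose $\nu$ with $M_\nu\le M<M_{\nu+1}$ and take $K=\lceil M/M_\nu\rceil$. We obtain
\begin{equation}\label{E:prod}
\Lambda(M)\le\frac{2Mw_\nu}{M_\nu}=2Mw_0\prod_{i=1}^\nu\Big(1-\frac{w_{i-1}}{w_i}\Big)^{-1}.
\end{equation}

{\it Step 3: Choice of the subsequence.} In general, take $w_{-1}=n_{k_0-1}$ and $w_\nu=n_{k_0+\nu(\nu+1)/2}$ for $\nu\ge0$. The product in (\ref{E:prod}) is then at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. To check (\ref{E:room}), put $v_\nu:=w_{\nu-1}/w_0$, so that
$$
v_\nu\ge Q^{-1}2^{\nu(\nu-1)/2},\qquad M_{\nu+1}\le Q^{2\nu+2}v_\nu .
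$$
With $\beta'=(1+\beta)/2$ we have $\Gamma(u)\le Au^{\beta'}$ for $u\ge1$, where $A=A(d,Q)$. Hence
$$
\frac{\Gamma(M_{\nu+1})}{w_{\nu-1}}\le\frac{AQ^{2\nu+2}v_\nu^{\beta'-1}}{w_0}\le2^{-k_0}AQ^{2\nu+3}\,2^{-(1-\beta')\nu(\nu-1)/2}.
$$
This is at most $1$ for all $\nu$ if $k_0=k_0(d,Q)$ is large enough.

If all $\mu_i=Q\ge\log_2(4N)$, take $w_\nu=Q^{k_0+\nu}$ with $k_0=2C_0+2$. The left side of (\ref{E:room}) is at most $Q^{2C_0+\nu+1}=w_{\nu-1}$. Since $Q\ge3$, in (\ref{E:prod}) we have $\nu\le\log_2N\le Q$, and the product is at most $(1-1/Q)^{-Q}\le4$. In both cases $w_0\le Q^{k_0}$, which completes the proof. $\Box$

\subsection{From the square function to all radial functions}

\begin{proposition}\label{P:radial}
Let $0<r\le4$, $N=2^J\ge2$ and $B_\kappa\ge64dN$. Suppose that a univariate $\psi\in\mathcal T_\kappa$ satisfies $|t^2-\psi(t)|\le\varepsilon$ on $[0,1]$. Then for every $f\in\mathcal F_r$ there are $k$ and $F\in\mathcal T_k$ such that
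\begin{equation}\label{E:size}
n_k\le Q^{k_0+C}N+(Q\kappa)^Cn_\kappa
\end{equation}
and
\begin{equation}\label{E:error}
\|f-F\|_{L_\infty(\B)}\le CN^{-r}+C\sum_{j=0}^J2^{-jr}\big(4^j\varepsilon+8^jB_\kappa^{-3}\big),
\end{equation}
where $k_0$ is as in Proposition \ref{P:table}.
\end{proposition}

{\bf Proof.} Write $f(\x)=g(t)$ with $t=|\x|^2$, and note that $s\le3$. In Steps 1--3 we work on $X=X_\omega$. For $0\le j\le J$ put
$$
\bar\x:=\x^{[\kappa]},\qquad i_j:=\lfloor2^j|\bar\x|^2\rfloor,\qquad\tau_j:=2^{-j}i_j,\qquad\theta_j:=2^jt-i_j .
$$
The $i_j$ are $\kappa$-simple. By (\ref{E:trunc}), $|t-|\bar\x|^2|\le1/(4N)$, so $\tau_j\in[0,1]$ and $|\theta_j|\le2$.

{\it Step 1: A multiscale Taylor expansion.} Let $P_j$ be the Taylor polynomial of $g$ of degree $s$ at $\tau_j$, and let $P_{-1}=0$. Then $|g(t)-P_J(t)|\le(2/N)^r$. Expanding $P_j-P_{j-1}$ at $\tau_j$ gives
\begin{equation}\label{E:taylor}
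P_J(t)=\sum_{j=0}^J2^{-jr}\sum_{p=0}^sc_{j,p}\,\theta_j^p,\qquad
c_{j,p}:=\frac{2^{j(r-p)}}{p!}\big(g^{(p)}(\tau_j)-P_{j-1}^{(p)}(\tau_j)\big).
\end{equation}
Since $i_{j-1}=\lfloor i_j/2\rfloor$, the coefficient $c_{j,p}$ depends on $\x$ only through $i_j$. Since $|\tau_j-\tau_{j-1}|\le2^{-j}$, Taylor's theorem gives $|c_{j,p}|\le1$ for $j\ge1$. The same bound holds for $j=0$ by the definition of $\mathcal F_r$. Approximate $c_{j,p}$ within $2^{-5(J-j)}$ by
$$
\tilde c_{j,p}:=-1+\sum_{\nu=0}^{5(J-j)}2^{-\nu}c_{j,p,\nu}(i_j),\qquad c_{j,p,\nu}:\mathbb Z\to\{0,1\}.
$$
Then $|\tilde c_{j,p}|\le1$, and (\ref{E:taylor}) changes by at most $C\sum_j2^{-jr}2^{-5(J-j)}\le CN^{-r}$.

{\it Step 2: The coefficients.} For $a=0,\dots,7$, let $F_a$ be a table with step $8\cdot2^{-j}$, offset $a2^{-j}$ and entries $(c_{j,p,\nu}(a+8i))_i$, of cost at most $\Lambda(2^j)$. Because $|t-\tau_j|\le2\cdot2^{-j}$, we have on all of $X$
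$$
c_{j,p,\nu}(i_j)=\sum_{a=0}^7\sigma\big(F_a+{\bf 1}[i_j\equiv a\bmod8]-1\big).
$$
By Proposition \ref{P:table} and (\ref{E:mod}), this Boolean function has cost at most $Q^{k_0+C}2^j+(Q\kappa)^Cn_\kappa$.

{\it Step 3: The powers.} With $\xi:=\x-\bar\x$,
$$
\theta_j=(2^j|\bar\x|^2-i_j)+2^j(2\bar\x\cdot\xi+|\xi|^2).
$$
Expand $\theta_j^p$ as a polynomial in $\xi$. The coefficient of a monomial of degree $l$ is $\kappa$-simple and bounded by $C2^{jl}$. We have $2^j|\xi|\le C2^j/B_\kappa\le C$, so discarding the monomials of degree at least $3$ causes an error of at most $C8^jB_\kappa^{-3}$. What remains is a quadratic polynomial in $\x$ with $\kappa$-simple coefficients, and the coefficients of its quadratic terms are bounded by $C4^j$. In these terms, replace each product $uu'$ of two coordinates of $\x$ by
$$
4\psi\Big(\frac{u+u'+2}4\Big)-4\psi\Big(\frac{u-u'+2}4\Big)-2u' .
$$
This function has cost at most $3n_\kappa$ and differs from $uu'$ by at most $8\varepsilon$. By Lemma \ref{L:cost}(b), we obtain $\Theta_{j,p}$ with
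$$
\cost(\Theta_{j,p})\le(Q\kappa)^Cn_\kappa,\qquad|\theta_j^p-\Theta_{j,p}|\le C(4^j\varepsilon+8^jB_\kappa^{-3}).
$$

Hence $G_\omega:=\sum_{j,p}2^{-jr}\tilde c_{j,p}\Theta_{j,p}$ approximates $f$ on $X_\omega$ within the bound (\ref{E:error}). Apply Lemma \ref{L:cost}(b) to each product $c_{j,p,\nu}(i_j)\Theta_{j,p}$. Since $J\le\log_2B_\kappa\le Q\kappa$, we get
$$
\cost(G_\omega)\le\sum_{j=0}^J(J-j+1)\big(Q^{k_0+C}2^j+(Q\kappa)^Cn_\kappa\big)\le Q^{k_0+C}N+(Q\kappa)^Cn_\kappa ,
$$
with a larger $C$ in the last expression.

{\it Step 4: Removing the exceptional sets.} We take a median of shifted approximants, a device used in \cite{Lu}. Extend each $G_\omega$ to $\B$ by a representation of least cost, and let $F$ be the pointwise median of these $2d+1$ functions. By (\ref{E:cover}), $F$ satisfies (\ref{E:error}). The median is a fixed expression, depending only on $d$, in the operations $\max\{u,u'\}=u'+\sigma(u-u')$ and $\min\{u,u'\}=u-\sigma(u-u')$. By Lemma \ref{L:cost}(a), now with $X=\B$, forming it multiplies the cost by at most $Q^C$. The same lemma then places $F$ in some $\mathcal T_k$ satisfying (\ref{E:size}). $\Box$

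\section{Proofs of Main Results}\label{S:proofs}

\subsection{Proof of Theorem \ref{T:lower}}

Two lemmas are needed. The first is proved in Section \ref{S:pieces}.

\begin{lemma}\label{L:pieces}
Let $\lambda(2):=2\varphi$ and $\lambda(\mu):=2\mu$ for $\mu\ge3$. On any segment, a clipping tree of shape $(\mu_1,\dots,\mu_k)$ has at most $3\lambda(\mu_1)\cdots\lambda(\mu_k)$ linear pieces.
\end{lemma}

The pseudo-dimension of a class is the largest number $V$ of points $(\x_i,y_i)$ on which the conditions $H(\x_i)>y_i$ take all $2^V$ truth patterns as $H$ ranges over the class. We bound it by the layerwise counting method of \cite{BMM}.

\begin{lemma}\label{L:pdim}
The pseudo-dimension of $\mathcal H_n$ is at most $Cn\log^2n$, where $C$ depends only on $d$.
\end{lemma}

{\bf Proof.} By Lemma \ref{L:equiv} it suffices to consider clipping trees with at most $n$ leaves. The number $S(u)$ of shapes with at most $u$ leaves satisfies $S(u)=1+\sum_{2\le\mu\le u}S(u/\mu)$, so $S(u)\le u^2$ by induction.

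Fix a shape and $V$ points. The tree has at most $\log_2n+1$ levels and at most $W=(d+5)n$ parameters, namely the coefficients at the leaves and the clipping levels. Suppose we know, at each point, which of its three branches every clip below level $j$ uses. Then the inputs of the clips at level $j$ are linear in the parameters, so their branches are decided by at most $2nV$ linear inequalities. After the last level, the conditions $H(\x_i)>y_i$ are $V$ affine inequalities. A family of $A$ affine inequalities in $W$ unknowns has at most $(A+1)^W$ truth patterns. If all $2^V$ patterns occur, then
$$
2^V\le n^2(2nV+1)^{(d+5)n(\log_2n+2)},
$$
which gives the claim. $\Box$

\medskip
{\bf Proof of Theorem \ref{T:lower}.} (i) We have $\lambda(\mu)\le2\mu$. Also $\lambda(\mu)\le\mu^\gamma$, with equality for $\mu=2$, and for $\mu\ge3$ because $3^{\gamma-1}>2$. Now apply Lemmas \ref{L:equiv} and \ref{L:pieces}.

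(ii) There are $c>0$ and a cube in $\B$ with an edge direction ${\bf u}$ such that $|\partial_{\bf u}^2f|\ge c$ on the cube. Consider a segment of length $l$ in this direction, inside the cube, on which $H$ is linear. The second differences of $f-H$ with step $l/4$ have modulus at least $cl^2/16$. Integrating them shows that the integral of $|f-H|$ over the segment is at least $cl^3/128$. If $H$ has at most $P$ pieces on a chord of length $l_0$, then by convexity the integral over that chord is at least $cl_0^3P^{-2}/128$. Integrate over all parallel chords of the cube and use (i).

(iii) Let $N$ exceed the pseudo-dimension of $\mathcal H_n$ by one. Let $\eta$ be a smooth function supported in $(0,1)$ with $\eta(1/2)=1$. For a small $c=c(r)>0$, all the functions
$$
cN^{-r}\sum_{i=0}^{N-1}\pm\,\eta(N|\x|^2-i)
$$
belong to $\mathcal F_r$. Choose points $\x_i$ with $|\x_i|^2=(i+\frac12)/N$. Some pattern of the conditions $H(\x_i)>0$ is not realized in $\mathcal H_n$. The function with the corresponding signs is at distance at least $cN^{-r}$ from $\mathcal H_n$. Lemma \ref{L:pdim} completes the proof. $\Box$

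\subsection{Proofs of Theorems \ref{T:upper} and \ref{T:fixed}}

{\bf Proof of Theorem \ref{T:upper}.} Proposition \ref{P:square} and Lemma \ref{L:equiv} give $r^*\ge\log_29$. On an interval of length $l$, the uniform distance from $t^2$ to the linear functions is $l^2/8$. Hence
\begin{equation}\label{E:sq}
\max_{0\le t\le1}|t^2-\psi(t)|\ge\frac1{8P^2}\qquad\mbox{if $\psi$ has at most $P$ pieces on }[0,1].
\end{equation}
With Theorem \ref{T:lower}(i), this gives $r^*\le2\gamma$.

Let $r<r^*$. Since $r^*>3$, we can choose $\alpha,\alpha'$ with $\max\{r,3\}<\alpha<\alpha'<r^*$. Then choose $Q\ge2$ so large that
$$
\zeta:=\Big(1+\frac1{\log_2Q}\Big)\frac\alpha{\alpha'}<1 .
$$
Let $N=2^J$ be large and put $\varepsilon=N^{-\alpha}$. By the definition of $r^*$ and Lemma \ref{L:equiv}, some clipping tree $\psi$ with $\mathcal O(N^{\alpha/\alpha'})$ leaves approximates $t^2$ within $\varepsilon$ on $[0,1]$. In its shape, replace every entry $\mu>Q$ by $\lceil\log_2\mu\rceil$ entries equal to $2$. The new shape still represents $\psi$, and each replacement multiplies the number of leaves by at most $2\le\mu^{1/\log_2Q}$. We obtain a shape $(\mu_1,\dots,\mu_\kappa)$ with
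$$
\mu_i\le Q,\qquad n_\kappa=\mathcal O(N^\zeta),\qquad\kappa=\mathcal O(\log N).
$$
Put $\mu_i=2$ for $i>\kappa$.

This shape also supplies enough digits. By (\ref{E:sq}) and Lemma \ref{L:pieces}, $\prod_{i\le\kappa}(2\mu_i)^2\ge1/(72\varepsilon)$. Since $(2\mu-1)^3\ge(2\mu)^2$ for $\mu\ge2$, it follows that
$$
B_\kappa^{-3}\le72N^{-\alpha}.
$$
As $\alpha>3$, we have $B_\kappa\ge64dN$ for large $N$, so Proposition \ref{P:radial} applies. For each $f\in\mathcal F_r$ it gives a clipping tree with $\mathcal O(N+N^\zeta\log^CN)=\mathcal O(N)$ leaves and error
$$
\mathcal O\Big(N^{-r}+N^{-\alpha}\sum_{j=0}^J2^{j(\alpha-r)}\Big)=\mathcal O(N^{-r}),
$$
uniformly in $f$. Take for $N$ a power of two comparable to a small multiple of $n$, and apply Lemma \ref{L:equiv}, noting that $k\le\log_2n_k$. This proves the upper bound in (\ref{E:rate}) for large $n$. For the remaining $n$, use the zero function. The lower bound is Theorem \ref{T:lower}(iii).

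Since the classes $\mathcal F_r$ are nested, the exponent of $\dist(\mathcal F_r,\mathcal H_n)$ is at least $\min\{r,r^*\}$. It is at most $r$ by Theorem \ref{T:lower}(iii). Finally, $|\x|^2\in\mathcal F_r$, and by Lemma \ref{L:equiv} the restriction of $H\in\mathcal H_n$ to a radius is a univariate tree net with at most $22n$ parameters. So $\dist(\mathcal F_r,\mathcal H_n)\ge e_{22n}$, and the exponent is at most $r^*$. $\Box$

\medskip
{\bf Proof of Theorem \ref{T:fixed}.} The exponent is at most $\min\{r,2\}$ by Theorem \ref{T:lower}(ii) and (iii). For the other bound we may assume $r\le2$. Fix $\kappa\ge1$. For $N=2^J$, let all $\mu_i$ equal $Q:=\lceil(64dN)^{1/\kappa}\rceil$. Then $B_\kappa\ge n_\kappa=Q^\kappa\ge64dN$, and $Q\ge\max\{\kappa,\log_2(4N)\}$ for large $N$.

The linear spline interpolating $t^2$ at the points $i/N$ is a sum of $N$ members of $\mathcal T_0$. It therefore lies in $\mathcal T_\kappa$, and its error is at most $N^{-2}$. Apply Proposition \ref{P:radial}, where $k_0$ now depends only on $d$. We obtain error $\mathcal O(N^{-r}\log N)$ with $n_k\le Q^{\kappa+C_1}$, for an integer $C_1=C_1(d)$. By Lemma \ref{L:equiv}, the net has $\mathcal O(N^{1+C_1/\kappa})$ parameters and at most $2(\kappa+C_1)+2$ layers. For this number of layers the exponent is thus at least
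$$
\frac{r}{1+C_1/\kappa}\ge r-\frac{2C_1}\kappa .
$$
For $L\ge4C_1+8$, take $\kappa=\lfloor L/2\rfloor-C_1-1\ge L/4$. For smaller $L$ the claim is trivial once $C_3^*\ge8C_1+16$. $\Box$

\subsection{Proof of Theorem \ref{T:learn}}

We first note that empirical minimizers exist. By the positive homogeneity of $\sigma$, all coefficients $a_j$ in Definition \ref{D:net} may be taken in $\{-1,0,1\}$. The vector $(H(\x_i))_{i\le m}$ is then piecewise linear in the remaining parameters. Its range is a finite union of polyhedra, and hence closed.

We use the oracle inequality \cite[Theorem 11.5]{Gyorfi}. If $|y|\le1$ and $\hat f$ minimizes the empirical squared error over a class $\mathcal H$ of pseudo-dimension $V\ge1$, then, with an absolute constant $C$,
$$
E\{\mathcal E(\pi\hat f)-\mathcal E(f_\rho)\}\le\frac{CV\log m}m+2\inf_{H\in\mathcal H}\|H-f_\rho\|^2_{L_2(\rho_X)},
$$
where $\rho_X$ is the marginal distribution of $\x$. By Lemma \ref{L:pdim} and Theorem \ref{T:upper}, for $\mathcal H=\mathcal H_n$ the right side is $\mathcal O(m^{-1}n\log^2n\log m+n^{-2r})$. This proves (\ref{E:learn1}).

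For (\ref{E:learn2}), recall that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L_2(\rho_X)}$. First let $\x$ be uniform on $\B$ and $y=|\x|^2$. By Lemma \ref{L:equiv}, $\pi f_{D,n}\in\mathcal H_{(6d+16)n}$. So (\ref{E:sat}) gives $R_r(m,n)\ge cn^{-4\gamma}$ with $c=c(d)>0$.

Next let $\x$ be uniform on $q:=\min\{m,\lfloor n/(6d+16)\rfloor\}$ points of a radius. Let $y=\pm1$ be a fair sign independent of $\x$, so that $f_\rho=0$. A sum of $q$ members of $\mathcal T_0$ can take any values at these points, and it belongs to $\mathcal H_n$. Hence $f_{D,n}$ equals the mean of the observed signs at every sampled point. If $S$ is binomial with parameters $m$ and $1/q$, the Cauchy--Schwarz inequality gives
$$
R_r(m,n)\ge E\{S^{-1}{\bf 1}[S\ge1]\}\ge\frac{Prob\{S\ge1\}^2}{E\{S\}}\ge(1-e^{-1})^2\frac qm .
$$
Use the first bound when $n\le m^{1/(4\gamma+1)}$ and the second otherwise. This proves (\ref{E:learn2}). $\Box$

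\section{Proof of Lemma \ref{L:pieces}}\label{S:pieces}

A clip can increase the number of breakpoints by cutting off peaks. We introduce a weighted count that clips cannot increase, and then estimate its growth under addition. To avoid endpoints, we work with continuous piecewise linear functions on a circle.

A \emph{kink} of such a function $F$ is a point where the two one-sided slopes differ. A \emph{piece} is an arc between consecutive kinks. A \emph{turn} is a kink at which the slopes are nonzero and have opposite signs. A \emph{plateau} is a piece of slope zero whose two neighbours have slopes of opposite signs. A kink that is neither a turn nor an end of a plateau is \emph{ordinary}. Assign the weights
$$
\varphi\ \mbox{ to each turn},\qquad\varphi/2\ \mbox{ to each end of a plateau},\qquad1\ \mbox{ to each ordinary kink},
$$
and let $\Phi(F)$ be the total weight. Thus $\Phi$ vanishes on constants, and $\Phi(aF+c)=\Phi(F)$ for $a\ne0$.

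\begin{lemma}\label{L:clip}
If $G$ is a clip of $F$, then $\Phi(G)\le\Phi(F)$.
\end{lemma}

{\bf Proof.} A clip is a composition of affine maps and two ReLUs. So it suffices to treat $G=\sigma(F)$, and we may assume that $G$ is not constant. If $F$ has $K$ kinks, $T$ turns and $U$ plateaus, then
$$
\Phi(F)=(K-U)+(\varphi-1)(T+U).
$$
Here $K-U$ is the number of pieces that are not plateaus, and $T+U$ is the number of sign changes in the cyclic sequence of nonzero slopes.

Every piece on which $G$ vanishes identically is a plateau of $G$. Every other piece of $G$ lies in a piece of $F$ with the same slope, and distinct such pieces lie in distinct pieces of $F$. Moreover, a plateau of $F$ at positive height is a plateau of $G$. Hence $K-U$ does not increase. The nonzero slopes of $G$ form a cyclic subsequence of those of $F$, so $T+U$ does not increase either. $\Box$

\begin{lemma}\label{L:sum}
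For any number of summands, $\Phi(\sum_jF_j)\le2\sum_j\Phi(F_j)$. For two summands,
$$
\Phi(F+G)\le\varphi\,\big(\Phi(F)+\Phi(G)\big).
$$
\end{lemma}

{\bf Proof.} Every kink of a sum is a kink of a summand, and all weights lie in $[\varphi/2,\varphi]$. This gives the first inequality.

For the second, charge the weight of each kink of $F+G$ to the kink of $F$ or $G$ at that point. If both have a kink there, split the charge equally. Call a kink of one summand \emph{heavy} if it is a turn of $F+G$ and is not a kink of the other summand. A heavy kink is charged $\varphi$, and any other kink is charged at most $1$.

Group the kinks of each summand into units: an ordinary kink, a turn, or the two ends of a plateau. Give each unit an allowance of $\varphi$ times its weight. The allowance is $\varphi$ for an ordinary kink, and $\varphi^2=\varphi+1$ for a turn or a plateau. We must show that the total charge is at most the total allowance. The only unit whose charge exceeds its allowance is a plateau with two heavy ends. Its excess is $2\varphi-\varphi^2=\varphi-1<1$.

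Let $[p,q]$ be such a plateau, say of $F$. Let $a$ and $a'$ be the slopes of $F$ just before $p$ and just after $q$, so that $aa'<0$. The function $G$ is linear near $p$ and near $q$. Since $F+G$ turns at $p$, the slopes $a+G'(p)$ and $G'(p)$ have opposite signs, which forces $aG'(p)<0$. In the same way $a'G'(q)<0$. Therefore $G'(p)G'(q)<0$, and $G$ has a turn or a plateau contained in the open arc $(p,q)$. As $F$ is constant on that arc, this is also a turn or a plateau of $F+G$. This unit of $G$ is thus charged exactly $\varphi$, which is $1$ less than its allowance.

Distinct plateaus of $F$ have disjoint interiors, so they lead to distinct units of $G$. The same holds with $F$ and $G$ exchanged. Hence every excess is covered by the surplus of a separate unit. $\Box$

\medskip
{\bf Proof of Lemma \ref{L:pieces}.} Parametrize the segment by $[0,1]$. Replace every function $F$ computed in the tree by $F(|t|)$ on $[-1,1]$, with the endpoints identified. This operation commutes with sums and clips. An affine function becomes a constant or a function whose only kinks are two turns, so it has $\Phi\le2\varphi$. By Lemmas \ref{L:clip} and \ref{L:sum} and induction, the output has
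$$
\Phi\le2\varphi\,\lambda(\mu_1)\cdots\lambda(\mu_k).
$$
If the output has $P$ pieces on $[0,1]$, then it has at least $2(P-1)$ kinks on the circle, each of weight at least $\varphi/2$. Therefore $P\le1+2\lambda(\mu_1)\cdots\lambda(\mu_k)$, which proves the lemma. $\Box$

\medskip
The exponent $\gamma$ relies on a feature of Definition \ref{D:net}: all nodes at one level have the same number of children. Saturation itself does not depend on this. Consider any rooted tree whose leaves compute clips of affine functions and whose other nodes compute a clip of the sum of their children. Such trees represent every ReLU net in which each neuron feeds only one other. Splitting at a central node, as in \cite{Brent}, gives the following bound.

\begin{proposition}\label{P:general}
Such a tree with $n$ leaves has at most $3n^{\log_212}$ linear pieces on any segment. Consequently, its $L_1(\B)$ distance from a non-affine $f\in C^2(\B)$ is at least $c_fn^{-2\log_212}$ for some $c_f>0$.
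\end{proposition}

{\bf Proof.} Put $a=\log_212$. We may assume that the tree is binary, and we use induction on $n$, the case $n=1$ being clear. For $n\ge2$, take a lowest node with more than $n/2$ leaves below it. Its children compute functions $F_1,F_2$ and have $l_1,l_2\le n/2$ leaves. The rest of the tree has $l_0<n/2$ leaves.

The maps $u\mapsto[u+c]_p^q$ are closed under composition, and their shifts $c$ add. So the output is
$$
\min\{\max\{F_1+F_2+S,\,F_-\},\,F_+\}.
$$
Here $S$ is the sum of the subtrees attached to the path from the chosen node to the root, and $F_-\le F_+$ are the outputs obtained when that node is replaced by its lower or upper clipping level. Each of $S,F_-,F_+$ is computed by a tree with $l_0$ leaves, or is constant if $l_0=0$.

On an interval where these five functions are linear, the output has at most three pieces. Since $l_1+l_2+3l_0\le2n$, the number of pieces is at most
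$$
9\,(l_1^a+l_2^a+3l_0^a)\le9\cdot2n\,(n/2)^{a-1}=3n^a .
$$
The last assertion follows as in the proof of Theorem \ref{T:lower}(ii). $\Box$

\begin{thebibliography}{99}

\bibitem{BMM} P. L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput., 10 (1998), 2159--2173.

\bibitem{Brent} R. P. Brent, The parallel evaluation of general arithmetic expressions, J. ACM, 21 (1974), 201--206.

\bibitem{CLZ} C. K. Chui, S. B. Lin, D. X. Zhou, Deep neural networks for rotation-invariance approximation and learning, arXiv:1904.01814, 2019.

\bibitem{Gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

\bibitem{Han} Z. Han, S. Yu, S. B. Lin, D. X. Zhou, Depth selection for deep ReLU nets in feature extraction and generalization, IEEE Trans. Pattern Anal. Mach. Intell., 44 (2022), 1853--1868.

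\bibitem{Lu} J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal., 53 (2021), 5465--5506.

\bibitem{Mao} T. Mao, Z. Shi, D. X. Zhou, Theory of deep convolutional neural networks III: Approximating radial functions, arXiv:2107.00896, 2021.

\bibitem{McCane} B. McCane, L. Szymanski, Deep radial kernel networks: approximating radially symmetric functions with deep networks, arXiv:1703.03470, 2017.

\bibitem{PV} P. Petersen, F. Voigtlaender, Optimal approximation of piecewise smooth functions using deep ReLU neural networks, Neural Networks, 108 (2018), 296--330.

\bibitem{SH} J. Schmidt-Hieber, Nonparametric regression using deep neural networks with ReLU activation function, Ann. Statist., 48 (2020), 1875--1897.

\bibitem{Telgarsky} M. Telgarsky, Benefits of depth in neural networks, Proc. 29th Conference on Learning Theory, 2016, 1517--1539.

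\bibitem{Yarotsky} D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks, 94 (2017), 103--114.

\end{thebibliography}
\end{document}
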